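# Exact Per-Instance Unlearning for Non-Convex Training: The Cost Is Set by the Unstable Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside the convex setting, unlearning certificates for gradient descent pay either a factor exponential in the training horizon $T$, or privacy-level noise in all $d$ parameter directions. We show that the cost of a deletion is governed instead by the number $r$ of directions in which training is unstable. For smooth losses with Lipschitz Hessian, we give a training algorithm that follows gradient descent up to an error $\alpha$ per step. Any of its $n$ training points can be deleted *exactly*, with $\mathrm{poly}(T,\log nd)\sqrt r/\alpha$ gradients and Hessian–vector products in expectation. The certificate needs no bound on the loss, and the cost adapts to the gradient norms of the deleted point. For $\alpha$ below the statistical scale, we prove a lower bound that matches up to factors polynomial in $T$ and $\log nd$. It holds for every learning algorithm with polynomial training cost, even for approximate unlearning. For fully connected networks, $r$ is controlled by the number of neurons, not the number of weights.

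## 1 Introduction

Data protection law lets individuals withdraw their data from the models trained on it. Retraining honors such a request, but is too expensive to repeat each time. Certified unlearning looks for a cheaper update whose output provably has the law of a retrained model, exactly or up to parameters $(\varepsilon,\delta)$ (Ginart et al., 2019; Sekhari et al., 2021). Benarroch et al. (2026a) showed that the guarantee can be tailored to the request, using the gradient norms of the deleted point along the training trajectory. Their analysis needs a non-expansive gradient map, and they single out non-convex dynamics as the main obstacle on the way to deep models.

The difficulty is that negative curvature amplifies perturbations. Removing one of $n$ points changes each step by about $1/n$, and after $O(\log n)$ steps the two trajectories may lie in different basins. One response is to bound this divergence, which gives noise exponential in the horizon $T$ (Mu and Klabjan, 2025). Another is to hide the point by perturbing all $d$ coordinates at every step (Ullah et al., 2021). If steps must be accurate to within $\alpha$, this costs about $\sqrt d/\alpha$ gradients per deletion, up to powers of $T$. At the statistical accuracy $\alpha=n^{-1/2}$, nothing is saved once $d\ge n$.

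We identify the quantity that replaces $d$. Call a direction *unstable* if a gradient step stretches it by more than $1+1/T$, and let $r\ge1$ bound the number of unstable directions at any parameter value. These directions may depend on the data and move during training. We show that the cost per deleted point is

$$\min\{n,\ \sqrt r/\alpha\}$$

up to factors polynomial in $T$ and $\log nd$. The upper bound (Section 4) gives exact unlearning of the whole stored state and covers sequences of requests. The lower bound (Section 5) holds for $\alpha\lesssim(nT)^{-1/2}$ when $T$ and $r$ are at least logarithmic. It places no restriction on how the model was trained or what was stored.

The algorithm spreads the data over many workers, each with its own copy of the model. Workers are pulled toward a noisy version of their average, called an *anchor*, but only along their unstable directions. Once the anchors are fixed, training is as insensitive to one point as it is for a convex loss. A deletion therefore replays the few workers that saw the point, and then tests whether the old anchors can be kept. The outcome of this test affects only the running time, so the certificate needs no advance bound on the sensitivities.

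To our knowledge, this is the first unlearning guarantee for general smooth non-convex training that is polynomial in the horizon and saves computation at statistical accuracy when $d\gg n$. The proofs are in the appendices.

## 2 Related Work

**Exact unlearning by coupling.** Ullah et al. (2021) delete a point from noisy gradient descent by rejection sampling and reflection. They note that this is valid for non-convex losses and that its cost depends on the deleted point. Ullah and Arora (2023) refine the method, with dimension-free rates for generalized linear models. We use their coupling unchanged. What is new is the training algorithm, in which only the anchors need to be coupled.

**Non-convex certified unlearning.** The noise in Rewind-to-Delete (Mu and Klabjan, 2025) grows exponentially with $T$. Chien et al. (2024) rely on log-Sobolev constants, which can be exponentially large without convexity. Koloskova et al. (2025) certify arbitrary networks by clipping and noisy fine-tuning, without a guarantee that gradient descent is followed. The sequential scheme of Benarroch et al. (2026b) assumes strong convexity.

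**Sharding and synchronization.** Sharding is due to Bourtoule et al. (2021). Neel et al. (2021) combine it with parameter averaging for strongly convex losses, using the fact that averaging leaves a second-order bias (Zhang et al., 2013). We use that fact too. Plain averaging fails without convexity (Zhang et al., 2016), and elastic averaging (Zhang et al., 2015) pulls workers together in all directions. Acting only on unstable modes is a classical idea in the control of chaos (Ott et al., 1990) and in ergodic theory (Hairer and Mattingly, 2006).

**Effective dimension and lower bounds.** Private optimization can replace $d$ by the trace of a bound on the Hessian (Ma et al., 2022; Zhang et al., 2024). That quantity counts positive curvature, which $r$ ignores. Van Waerebeke et al. (2025) prove time lower bounds for strongly convex losses, for methods that start at the minimizer and cannot access the forget set. Regehr et al. (2026) prove statistical lower bounds.

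## 3 Exact Per-Instance Unlearning

### 3.1 Problem Setting

There are $n$ slots, and a dataset is a set $D\subseteq[n]$ of occupied slots with losses $\ell_j:\mathbb R^d\to\mathbb R$. Adding empty slots if needed, we take $n$ to be a power of two. We write $D^{-i}=D\setminus\{i\}$, and $n$ stays fixed under deletion. With a data-independent regularizer $R$ and step size $\eta=1/4$, let

$$F_D=R+\frac1n\sum_{j\in D}\ell_j,\qquad \phi_D(\theta)=\theta-\eta\nabla F_D(\theta),\qquad H_D(\theta)=\eta\nabla^2F_D(\theta).$$

The horizon is $T\ge8$, the initialization $\theta_0$ is fixed, and $\iota=\log(ndT)$. The letters $C$ and $c$ denote large and small absolute constants, and $\tilde O$ hides powers of $\iota$. Matrix norms are operator norms unless marked $F$ for Frobenius.

**Assumption 3.1.** Each $\ell_j$ satisfies $\|\nabla\ell_j\|\le1$. The Hessians of $R$ and of each $\ell_j$ have norm at most $1$ and are $1$-Lipschitz.

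Any finite bounds can be brought to this form by rescaling. No convexity is assumed.

**Learning algorithm $\mathcal A$.** Fix a power of two $b\le n$ and a noise level $s>0$. There are $M=n/b$ workers, all started at $\theta_0$. At each step $k<T$, draw a fresh uniform partition of the slots into batches $B_{1,k},\dots,B_{M,k}$ of size $b$. Set

$$F_{a,k}=R+\frac1b\sum_{j\in B_{a,k}\cap D}\ell_j,\qquad H_{a,k}=\eta\nabla^2F_{a,k}.$$

With independent $\zeta_k\sim\mathcal N(0,I_d)$, the mean, the anchor and the workers evolve by

$$\bar\theta_k=\frac1M\sum_a\theta^a_k,\qquad y_k=\bar\theta_k+s\zeta_k,\tag{1}$$

$$\theta^a_{k+1}=\theta^a_k-\eta\nabla F_{a,k}(\theta^a_k)+\psi\big(H_{a,k}(\theta^a_k)\big)\,(y_k-\theta^a_k).\tag{2}$$

Here $\psi$ is an explicit polynomial of degree $O(T\iota)$ that approximates $\max\{-\lambda,0\}$ (Appendix A). One worker step thus takes $O(bT\iota)$ per-example gradients and Hessian–vector products. The algorithm releases $\bar\theta_T$. Its *state* consists of the partitions, anchors and means, and has size $O(T(n+d))$.

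**Unlearning $\mathcal U$ by replay.** Let $\varphi$ be the density of $\mathcal N(0,s^2I_d)$. A request to delete $i$ is served as follows.

1. At most $T$ workers ever received slot $i$. Recompute their trajectories from the stored anchors, with and without $\ell_i$. Given the anchors, no other worker depends on $\ell_i$. This yields the means $\bar\theta'_k$ that the same anchors produce on $D^{-i}$.
2. For $k=0,\dots,T-1$, keep $y_k$ with probability $\min\{1,\varphi(y_k-\bar\theta'_k)/\varphi(y_k-\bar\theta_k)\}$. If every anchor is kept, replace the stored means by $\bar\theta'$ and stop.
3. At the first rejection, reflect $y_k$ in the hyperplane that bisects $\bar\theta_k$ and $\bar\theta'_k$. Rerun all workers on $D^{-i}$ with the same partitions, using the kept and reflected anchors through step $k$ and drawing later ones afresh by (1).

The *relative cost* of a deletion is its number of worker steps divided by $MT$, the number used in training.

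### 3.2 Defining Accuracy and Instability

**Definition 3.2.** A point $\theta$ is *$\alpha$-faithful* for $D$ if there is a path $\theta_0,\theta_1,\dots,\theta_T=\theta$ with $\|\theta_{k+1}-\phi_D(\theta_k)\|\le\alpha$ for all $k<T$.

A faithful model inherits every guarantee of gradient descent that tolerates step errors of size $\alpha$. At $\alpha=n^{-1/2}$, these errors are on the scale of the sampling error of the gradient.

**Definition 3.3.** The *unstable dimension* $r_D(\theta)$ is the number of eigenvalues of $H_D(\theta)$ below $-1/T$. We write $r\ge1$ for an upper bound on $\sup_\theta r_D(\theta)$.

One can always take $r=d$, and for convex objectives $r=1$.

## 4 Per-Instance Cost Accounting

### 4.1 The Certificate

**Theorem 4.1 (Exact unlearning).** Let $R$ and the losses be twice differentiable. For every $D$, every $i\in D$ and all $b,s$, the state returned by $\mathcal U$ has the same law as the state of $\mathcal A(D^{-i})$.

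The reference law involves no calibration to the request. By induction, the theorem holds after every request in a sequence fixed in advance, so the bounds below apply to each request in turn.

### 4.2 Per-Instance Sensitivities

Following Benarroch et al. (2026a), define

$$\Delta_{i,k}=\frac\eta n\|\nabla\ell_i(\bar\theta_k)\|,\qquad N_i=\sum_{k<T}\Delta_{i,k}\le\frac Tn.$$

For gradient descent on a convex loss, this sum bounds the effect of removing point $i$. Our main theorem recovers that bound without convexity.

**Theorem 4.2 (Per-instance unlearning without convexity).** Let Assumption 3.1 hold, and suppose that

$$\rho:=T^2\sqrt{\iota^3/b}+Ts\sqrt{\iota r}\le c.$$

For each $i\in D$, statements (i) and (ii) hold together with probability at least $1-1/(nT)$.

**(i) Following gradient descent.** For all $k<T$,
$$\|\bar\theta_{k+1}-\phi_D(\bar\theta_k)\|\le C\Big(s\sqrt{\iota\, r_D(\bar\theta_k)}+\frac{T^2\iota^2}b\Big).$$

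**(ii) Bounding the influence of the point.** For all $k\le T$,
$$\|\bar\theta'_k-\bar\theta_k\|\le C\,(N_i+\rho/n).$$

Moreover, the expected relative cost of deleting $i$ is at most
$$\frac{3Tb}n+\frac{CT}s\Big(\mathbb E N_i+\frac\rho n\Big).\tag{3}$$

The first term of (3) is common to all points, and the second is small for points with small gradients. Choosing $b\asymp T^2\iota^2/\alpha$ and $s\asymp\alpha/\sqrt{\iota r}$ gives $\rho=O(T\sqrt{\iota\alpha})$ and the following worst-case bound.

**Corollary 4.3.** Let Assumption 3.1 hold and $CT^2\iota^2/n\le\alpha\le c/(T^2\iota)$. The released model is $\alpha$-faithful with probability at least $1-1/(nT)$. Training takes $\tilde O(nT^2)$ gradients and Hessian–vector products, and the exact deletion of any point takes
$$\tilde O\Big(\frac{T^5+T^4\sqrt r}{\alpha}\Big)$$
of them in expectation.

With an approximate certificate, the term in $r$ disappears below a threshold. Two laws are *$\mu$-GDP close* if they are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ (Dong et al., 2022).

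**Proposition 4.4.** Modify $\mathcal U$ to keep $y_k$ as long as $\sum_{l\le k}\|\bar\theta'_l-\bar\theta_l\|^2\le\mu^2s^2$, and to draw fresh anchors from the first violation on. The resulting state is $\mu$-GDP close to that of $\mathcal A(D^{-i})$. In the setting of Corollary 4.3, if $r\le c(n\alpha\mu)^2/(T^3\iota)$, the expected cost is $\tilde O(T^5/\alpha)$.

### 4.3 Neural Networks and Polyak–Łojasiewicz Objectives

**Proposition 4.5.** Consider a fully connected network of any depth with $m$ hidden neurons and an affine output layer. Let the activations and the loss be twice differentiable, the loss convex in the output, and $R$ convex. At every $\theta$ where all $\|\nabla^2\ell_j(\theta)\|\le1$, we have $r_D(\theta)\le Tm/4$.

Assumption 3.1 holds globally, after rescaling, for one hidden tanh layer with fixed output weights, bounded inputs and logistic loss. For deeper smooth networks, such bounds hold only on bounded sets of weights.

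The noise term in Theorem 4.2(i) vanishes wherever no direction is unstable. Under the Polyak–Łojasiewicz inequality, this removes the need for any bound on $r$.

**Corollary 4.6.** Let Assumption 3.1 hold, and write $F^*=\inf F_D$. Suppose that $F_D(\theta_0)-F^*\le1$ and $\|\nabla F_D\|^2\ge(F_D-F^*)/\kappa$ for some $\kappa\ge1$. One can train to excess loss at most $1/n$, with probability at least $1-1/n$, and delete any point exactly at expected cost
$$\mathrm{poly}(\kappa,\log nd)\,\big(\sqrt n+\sqrt d\big).$$

Isotropic noise gives $\sqrt{nd}$ at the same excess loss. The range in which deletion is cheaper than one pass over the data thus grows from $d\ll n$ to $d\ll n^2$.

## 5 Optimality

We now allow arbitrary algorithms. A *query* $(j,\theta)$ returns the value and all derivatives of $\ell_j$ at $\theta$. The learner may store anything, and the unlearner may query both retained and deleted points.

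**Definition 5.1.** A pair $(\mathcal A,\mathcal U)$ is *$(\alpha,Q)$-admissible* if $\mathcal A$ makes at most $Q$ queries and there are randomized reference algorithms $\mathcal B_1,\dots,\mathcal B_Q$, which see only the retained losses, with the following property. For each instance and forget set $D_f$, some $\mathcal B_l$ outputs an $\alpha$-faithful model for $D\setminus D_f$ with probability at least $0.99$, and the unlearned model satisfies
$$\mathbb P(\mathcal U\in S)\le e\,\mathbb P(\mathcal B_l\in S)+0.01\qquad\text{for all measurable }S.$$

For an accurate reference, this covers exact unlearning and the $(1,0.01)$ guarantees of Ginart et al. (2019) and Sekhari et al. (2021). It also covers per-instance unlearning with up to $Q$ calibration levels (Benarroch et al., 2026a).

**Theorem 5.2 (Lower bound).** Let $Q\ge n\ge C$, $C\log n\le T\le n$, $C\log Q\le r\le n/2$, $d=3r$ and $0\le\alpha\le c/\sqrt{nT}$. There is a family of instances satisfying Assumption 3.1, all of whose sub-datasets have unstable dimension $r$, and a size
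$$m_f=O\big((1+n\alpha/\sqrt r)\log Q\big),$$
such that the following holds. Every pair that is $(\alpha,Q)$-admissible on this family, for forget sets of size $m_f$, makes at least $nT/40$ expected unlearning queries on some instance and request.

The cost per deleted point is therefore $\Omega\big(T\min\{n,\sqrt r/\alpha\}/\log Q\big)$. For polynomial $Q$, this is matched up to $\mathrm{poly}(T,\iota)$ by the better of retraining and deleting the points one at a time with Corollary 4.3. When $r\ge(n\alpha)^2$, deleting $O(\log Q)$ points is as costly as retraining, which complements the threshold in Proposition 4.4.

## 6 Conclusion

Non-convex training admits exact per-instance unlearning with polynomial dependence on the horizon, and the price of non-convexity is the square root of the unstable dimension. Two limitations remain. First, the powers of $T$ are not tight. At $\alpha=n^{-1/2}$, our bound beats rerunning plain gradient descent only when $T^8\ll n$ and $rT^6\ll n$. Second, the accuracy and cost bounds need a Lipschitz Hessian, which excludes ReLU networks.

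## A The Spectral Filter

**Lemma A.1.** There is a polynomial $\psi$ of degree $O(T\iota)$ such that, for all symmetric $d\times d$ matrices $H,H'$ of norm at most $1/2$:

- **(a)** $\|I-H-\psi(H)\|\le1+5/T$.
- **(b)** $\|\psi(H)-\psi(H')\|\le C\iota\|H-H'\|$.
- **(c)** If $H$ has at most $r_0$ eigenvalues below $-2/T$, then $\|\psi(H)\|_F\le\sqrt{r_0}+1/n$.
- **(d)** If $H$ and $H'$ each have at most $r$ such eigenvalues, with $r\ge1$, then $\|\psi(H)-\psi(H')\|_F\le2\sqrt r\,\|H-H'\|$.

*Proof.* Let $P$ be the Chebyshev polynomial of degree $h=T\lceil\log_2(2ndT)\rceil$, and set
$$K(\lambda)=P\big(1+T^{-2}-(\lambda+3/T)^2\big)^2,\qquad S(\lambda)=\frac{\int_\lambda^{1/2}K}{\int_{-1/2}^{1/2}K},\qquad \psi(\lambda)=\int_\lambda^{1/2}S.$$
We work on $[-1/2,1/2]$. If $|\lambda+3/T|\ge1/T$, then $K\le1$. If $|\lambda+3/T|\le1/(2T)$, then $K\ge\frac14(1+1/T)^{2h}\ge(ndT)^2$. Put $\epsilon=1/(ndT)$. It follows that $S$ decreases from $1$ to $0$, with $S\ge1-\epsilon$ for $\lambda\le-4/T$ and $S\le\epsilon$ for $\lambda\ge-2/T$.

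(a) The function $\lambda+\psi(\lambda)$ is nondecreasing. It equals $1/2$ at the right endpoint, and at the left endpoint it is at least $-\frac12+(\frac12-\frac4T)(1-\epsilon)\ge-\frac5T$.

(b) Extend $S$ by zero outside $[-3/2,1/2]$ and linearly on $[-3/2,-1/2]$, so that it is continuous. Then $\|S\|_1\le2$ and $\|S'\|_1=2$. Since $K\le(1+2/T)^{2h}$, we have $\|S'\|_2^2\le B$ with $B=e^{C\iota}$. Write $S(\lambda)=\int\hat S(t)e^{\mathrm it\lambda}dt$. Use $|\hat S(t)|\le C\min\{1,1/|t|\}$ for $|t|\le B$, and Cauchy–Schwarz with Plancherel for $|t|>B$. This gives
$$\int|\hat S|\le C(1+\log B)+C\|S'\|_2B^{-1/2}\le C\iota.$$
The claim follows from $\|e^{\mathrm itH}-e^{\mathrm itH'}\|\le|t|\,\|H-H'\|$ and
$$\psi(H)-\psi(H')=-\int\hat S(t)\,\frac{e^{\mathrm itH}-e^{\mathrm itH'}}{\mathrm it}\,dt.$$

(c) We have $0\le\psi\le1$, and $\psi\le\epsilon$ for $\lambda\ge-2/T$. Hence $\|\psi(H)\|_F^2\le r_0+d\epsilon^2$.

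(d) Take eigenbases $(u_a)$ of $H$ and $(u'_l)$ of $H'$. The entry $\langle u_a,(\psi(H)-\psi(H'))u'_l\rangle$ equals $\langle u_a,(H-H')u'_l\rangle$ times the divided difference of $\psi$ at the two eigenvalues. That factor has modulus at most $1$, and at most $\epsilon$ outside $r$ rows and $r$ columns. Every row and column of $(\langle u_a,(H-H')u'_l\rangle)$ has norm at most $\|H-H'\|$. The squared Frobenius norm is thus at most $(2r+d\epsilon^2)\|H-H'\|^2$. ∎

## B Proof of Theorem 4.1

The partitions do not depend on the data, so we condition on them. The means are then functions of the anchors and the dataset. It suffices to show that each new anchor $y'_k$, given $y'_0,\dots,y'_{k-1}$, is Gaussian with covariance $s^2I$ around the mean that these anchors produce on $D^{-i}$.

Condition further on the old anchors and the acceptance decisions before step $k$. If a rejection has already occurred, the claim holds by construction. Otherwise the required mean is $\bar\theta'_k$, and $y_k$ has density $p=\varphi(\cdot-\bar\theta_k)$. Let $p'=\varphi(\cdot-\bar\theta'_k)$. The accepted mass has density $\min\{p,p'\}$. The rejected mass has density $(p-p')_+$, which the reflection maps to $(p'-p)_+$. These add up to $p'$. ∎

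The conditional probability of rejection is the total variation distance between $p$ and $p'$. Hence
$$\mathbb P(\text{some anchor is rejected})\le\sum_{k<T}\mathbb E\min\{1,\|\bar\theta'_k-\bar\theta_k\|/s\}.\tag{4}$$

## C Proof of Theorem 4.2

Constants $C$ in this appendix do not depend on the constant $c$ in the condition $\rho\le c$, which is chosen last.

### C.1 Setting and Notation

Let $\theta'^a_k$ be the trajectory (2) on $D^{-i}$, with the original partitions and anchors. At a given step $k$, write
$$u^a=\theta^a_k-\bar\theta_k,\qquad v^a_k=\theta'^a_k-\theta^a_k,\qquad H=H_D(\bar\theta_k),\qquad H_a=H_{a,k}(\theta^a_k).$$
Let $H'_a$ be the analogue of $H_a$ computed without $\ell_i$ at $\theta'^a_k$. Let $A,A_a,A'_a$ be the images of $H,H_a,H'_a$ under $\psi$. All the scaled Hessians have norm at most $1/2$ and are $1/2$-Lipschitz.

We use two concentration bounds.

- The average of $b$ matrices, drawn without replacement from a list of symmetric $d'\times d'$ matrices of norm at most $1$, is farther than $t$ from the list's mean with probability at most $2d'e^{-bt^2/32}$ (Gross and Nesme, 2010; Tropp, 2012). By symmetric dilation, this covers vectors with $d'=d+1$.
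- For a fixed matrix $X$, Gaussian concentration gives $\mathbb P(\|X\zeta_k\|>(1+t)\|X\|_F)\le e^{-t^2/2}$.

The partition at step $k$ is independent of $\bar\theta_k$, and $\zeta_k$ is independent of $A,A_a,A'_a$. Let $\nu=C_0\sqrt{\iota/b}$ with $C_0$ large. By a union bound, with probability at least $1-1/(nT)$ we have, for all $k<T$ and all $a$,
$$\|\nabla F_{a,k}(\bar\theta_k)-\nabla F_D(\bar\theta_k)\|\le\nu,\qquad\|H_{a,k}(\bar\theta_k)-H\|\le\nu,\tag{5}$$
$$\|X\zeta_k\|\le C_0\sqrt\iota\,\|X\|_F\quad\text{for }X\in\{A_a,\ A_a-A,\ A'_a-A_a\}.\tag{6}$$
Sections C.2 and C.3 work on this event. By the definition of $\rho$,
$$\iota T\nu\le C\rho/T,\qquad s\sqrt{\iota r}\le\rho/T.\tag{7}$$

### C.2 The Workers Stay Together

Let $\omega_k=\max_{a,a'}\|\theta^a_k-\theta^{a'}_k\|$, so that $\omega_0=0$ and $\|u^a\|\le\omega_k$. We prove by induction that $\omega_k\le e^6T\nu$.

Assume this up to step $k$. By (5) and (7),
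$$\|H_a-H\|\le\nu+\omega_k\le1/(2T).$$
By Weyl's inequality, $H_a$ has at most $r_D(\bar\theta_k)$ eigenvalues below $-2/T$. Expand the gradient in (2) around $\bar\theta_k$ and use $y_k-\theta^a_k=s\zeta_k-u^a$:
$$\theta^a_{k+1}=\bar\theta_k-\eta\nabla F_{a,k}(\bar\theta_k)+(I-H-A)u^a+sA_a\zeta_k+\epsilon^a.\tag{8}$$
The remainder $\epsilon^a$ collects the Taylor error, $(H-H_{a,k}(\bar\theta_k))u^a$ and $(A-A_a)u^a$. By (5) and Lemma A.1(b),
$$\|\epsilon^a\|\le C\iota(\nu+\omega_k)\omega_k\le C\iota T\nu\,\omega_k.$$
By (6), (7) and Lemma A.1(d),
$$\|s(A_a-A)\zeta_k\|\le(C\rho/T)(\nu+\omega_k).$$
Subtract (8) for two workers. The common term $sA\zeta_k$ cancels, and Lemma A.1(a) gives
$$\omega_{k+1}\le\Big(1+\frac5T\Big)\omega_k+2\eta\nu+\frac{C\rho}T(\nu+\omega_k)\le\Big(1+\frac6T\Big)\omega_k+\nu.$$
Unrolling this recursion completes the induction.

Now average (8) over the workers. The vectors $u^a$ sum to zero, and the functions $F_{a,k}$ average to $F_D$. By (6) and Lemma A.1(c),
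$$\|\bar\theta_{k+1}-\phi_D(\bar\theta_k)\|\le C_0s\sqrt\iota\Big(\sqrt{r_D(\bar\theta_k)}+\frac1n\Big)+C\iota T^2\nu^2.$$
Since $s\sqrt\iota/n\le1/b$, this proves (i).

### C.3 The Replay Stays Close

Let $\beta_{a,k}=\mathbf 1\{i\in B_{a,k}\}/b$. We prove by induction that $\|v^a_k\|\le e^6T/b$. This bound is at most $\nu$, because $T/\sqrt b\le\rho$.

Assume it up to step $k$, and abbreviate $v=v^a_k$ and $\beta=\beta_{a,k}$. Then
$$\|H'_a-H_a\|\le\|v\|+\beta\le2\nu\le1/(2T).$$
So $\|H'_a-H\|\le1/T$, and $H'_a$ also has at most $r$ eigenvalues below $-2/T$. The two trajectories use the same anchor, so subtracting their updates gives
$$v^a_{k+1}=(I-H_a-A_a)v+\eta\beta\nabla\ell_i(\theta'^a_k)+(A'_a-A_a)(s\zeta_k-u^a-v)+\epsilon',$$
with $\|\epsilon'\|\le\|v\|^2\le\nu\|v\|$.

For the third term, apply (6) and Lemma A.1(d) to $s\zeta_k$, and Lemma A.1(b) to $u^a+v$. Its norm is at most
$$C\big(s\sqrt{\iota r}+\iota T\nu\big)(\|v\|+\beta)\le(C\rho/T)(\|v\|+\beta).$$
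Also $\eta\|\nabla\ell_i(\theta'^a_k)\|\le n\Delta_{i,k}+CT\nu$. With Lemma A.1(a), we obtain
$$\|v^a_{k+1}\|\le\Big(1+\frac6T\Big)\|v^a_k\|+\beta_{a,k}\Big(n\Delta_{i,k}+\frac{C\rho}T\Big).\tag{9}$$
The last bracket is at most $1$, which completes the induction.

Exactly one worker holds slot $i$ at each step, so the average of $\beta_{a,k}$ over $a$ is $1/n$. Averaging (9) over the workers and unrolling proves (ii).

### C.4 The Cost

The replay uses at most $2T^2$ worker steps, a relative cost of $2Tb/n$. A rejection adds a relative cost of $1$. By (4) and (ii), its probability is at most $CT(\mathbb EN_i+\rho/n)/s+1/n$. This proves (3). ∎

## D Proofs of the Consequences

**Proof of Proposition 4.4.** Condition on the partitions. Given the earlier new anchors, $y'_k$ is Gaussian with covariance $s^2I$. Its mean differs from the mean under $\mathcal A(D^{-i})$ by a shift $\delta_k$, equal to $\bar\theta_k-\bar\theta'_k$ before the first violation and to zero afterwards. Old and new anchors agree until that violation, so $\delta_k$ is a function of the earlier new anchors. By construction, $\sum_k\|\delta_k\|^2/s^2\le\mu^2$ always.

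Two Gaussian sequences whose conditional means differ by adaptive shifts obeying this bound are $\mu$-GDP close (Smith and Thakurta, 2022; Koskela et al., 2023). On both sides, the state is the same function of the anchors and partitions, which gives the certificate.

On the event of Theorem 4.2(ii), the sum of squares is at most $CT^3/n^2$. This is at most $\mu^2s^2$ under the stated bound on $r$, so only the replay is needed. The complementary event adds at most $1/(nT)$ to the expected relative cost. ∎

**Proof of Proposition 4.5.** Fix an example, and let $a_{l-1}$ be its input to layer $l$. Consider the parameter changes with $\delta W_l\,a_{l-1}+\delta b_l=0$ in every hidden layer. They form a subspace of codimension at most $m$. By induction over layers, they leave all hidden activations unchanged. Along this subspace the output is affine, so the loss is convex.

Thus $\nabla^2\ell_j(\theta)$ has at most $m$ negative eigenvalues, and its negative part has trace at most $m$. This trace, $\operatorname{tr}X_-=\max_{0\preceq P\preceq I}\operatorname{tr}(-PX)$, is subadditive in $X$. So $\operatorname{tr}H_D(\theta)_-\le m/4$, and at most $Tm/4$ eigenvalues lie below $-1/T$. ∎

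**Proof of Corollary 4.6.** Take $T=2\lceil16\kappa\log n\rceil$, $r=d$ and $s=c'/(T^2\sqrt{\iota d})$. Let $b$ be the least power of two above $C'(T^4\iota^3+T^3\iota^2\sqrt n)$, with $c'$ small and $C'$ large. If $b>n$, plain gradient descent with retraining meets the claimed bound. Otherwise Theorem 4.2 applies, and (3) gives the cost.

Let $G_k=F_D(\bar\theta_k)-F^*$ and $\xi_k=\bar\theta_{k+1}-\phi_D(\bar\theta_k)$. Since $F_D$ is $2$-smooth,
$$G_{k+1}\le G_k-\tfrac18\|\nabla F_D(\bar\theta_k)\|^2+2\|\xi_k\|^2\le\Big(1-\frac1{8\kappa}\Big)G_k+2\|\xi_k\|^2.\tag{10}$$
On the event of Theorem 4.2(i), $\|\xi_k\|\le1/(2T^2)$. As $16\kappa\le T$ and $n\ge T^4$, we get $G_k\le n^{-2}+1/(4T^3)\le T^{-3}$ for $k\ge T/2$.

Suppose $\nabla^2F_D$ has an eigenvalue $-\lambda<-4/T$ at some point. A step of length $\lambda$ along the eigenvector, with the appropriate sign, lowers $F_D$ by at least $\lambda^3/2-\lambda^3/3>T^{-3}$. Therefore $r_D(\bar\theta_k)=0$ for $k\ge T/2$. For these steps, (i) gives $\|\xi_k\|\le1/(T\sqrt n)$. Applying (10) again yields $G_T\le n^{-2}+1/(Tn)\le1/n$. ∎

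## E Proof of Theorem 5.2

The instance amplifies an $r$-dimensional average of the data. A valid deletion must change this average in a way that the learner could not anticipate. The amplified change then leads into a region where no loss has been queried.

Enlarging $\alpha$ to $n^{-2}$ if needed does not affect the statement, so assume $\alpha\ge n^{-2}$. Set
$$\gamma=10^{-3},\quad p=\lceil2\log Q\rceil,\quad\tau=\lceil2200\,n\alpha/\sqrt r\rceil,\quad m_f=\tau p,\quad g=\tfrac54.$$
The hypotheses give $p\le\gamma r$, $\tau r\le n$ and $g^{T/2}\ge80n^{13}$. If $I$ is a uniform $p$-subset of a set of size at least $r/2$, and $S$ is a fixed set with $|S|\le2\gamma r$, then
$$\mathbb P(|I\cap S|\ge p/2)\le2^p(4\gamma)^{p/2}\le e^{-2p}\le Q^{-4}.\tag{11}$$

### E.1 A Random Instance and Request

Let $\theta=(x,w)\in\mathbb R^r\times\mathbb R^q$ with $q=2r$. Take $\theta_0=0$, $D=[n]$ and $R=-\frac12\|x\|^2$.

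Fix $\lfloor r/2\rfloor+p$ disjoint blocks of $\tau$ slots, and give them distinct uniformly random labels in $[r]$. Let $z_j$ be the $l$-th basis vector if $j$ lies in the block labeled $l$, and zero if $j$ lies in no block. The request deletes $p$ blocks, chosen uniformly and independently of the instance and of training. Write $I$ for their labels and $J$ for the labels of the retained blocks.

Let $L=n^{12}$. For $t\in[q]$, grid $t$ partitions $\mathbb R^r$ into cubes of side $L$, shifted by $tL/q$ in every coordinate. Call $x$ *deep* in grid $t$ if every coordinate is at distance at least $L/(2q)$ from the cube's faces. Each coordinate violates this for at most one $t$, so every $x$ is deep in at least $r$ grids. This shifting device is standard (Chan, 1998).

Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, zero near the integers, and equal to $1$ at distance at least $1/(2q)$ from them. Choose it with $|\chi^{(h)}|\le Cq^h$ for $h\le3$. Draw an independent uniform sign for each slot, grid and cube. Let $\sigma_{j,t}(x)$ be the sign of slot $j$ on the cube of grid $t$ that contains $x$. With $W=n^5$, define
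$$\Gamma_{j,t}(x)=\sigma_{j,t}(x)\prod_{l\le r}\chi\Big(\frac{x_l}L-\frac tq\Big),$$
$$\ell_j(x,w)=-\frac12\langle z_j,x\rangle-\frac W{2\sqrt q}\sum_{t\le q}\Gamma_{j,t}(x)\sin\frac{w_t}W.$$

The second term of $\ell_j$ has $w$-gradient of norm at most $1/2$. All its other partial derivatives of orders one to three are $O(n^{-5})$. Its $x$-gradient, Hessian and third derivative therefore have norm $O(n^{-3})$. So Assumption 3.1 holds, and every sub-dataset has unstable dimension $r$. Given the labels, the answer to a query $(j,(x,w))$ depends only on the $q$ signs $\sigma_{j,t}(x)$, which we regard as revealed.

### E.2 What a Faithful Model Must Satisfy

For the retained set $D'$, let
$$\bar z=\frac1n\sum_{j\in D'}z_j=\frac\tau n\mathbf 1_J,\qquad\Gamma(x)=\frac1{8n\sqrt q}\Big(\sum_{j\in D'}\Gamma_{j,t}(x)\Big)_{t\le q}.$$
To an output $(x,w)$ associate $\hat z=2g^{-T}x$ and $\hat x_k=g^{k-T}x$. We claim that an $\alpha$-faithful output satisfies
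$$\|\hat z-\bar z\|\le17\alpha,\qquad\Big\|w-\sum_{k<T}\Gamma(\hat x_k)\Big\|\le2\alpha T.\tag{12}$$

Along its path, $x_{k+1}=gx_k+\bar z/8+\xi_k$ with $\|\xi_k\|\le2\alpha$. Solving forward gives
$$\hat z=(1-g^{-T})\bar z+2\sum_{k<T}g^{-k-1}\xi_k,$$
which proves the first bound. Solving backward gives $\|x_k-\hat x_k\|\le4(1/8+2\alpha)\le1$.

The exact step in $w$ adds the vector with entries $\Gamma(x_k)_t\cos(w_{k,t}/W)$. Here $\|\Gamma\|\le1/8$, so $\|w_k\|\le T\le n$ and the cosines are $1-O(n^{-8})$. Also, $\Gamma$ is $O(n^{-10})$-Lipschitz. Summing over the steps proves the second bound.

Call a label $l$ *wrong* if $|\hat z_l-\bar z_l|>\tau/(4n)$. By (12), a faithful output has at most $(68n\alpha/\tau)^2\le\gamma r$ wrong labels. Let $\mathcal G$ be the set of faithful outputs with fewer than $p/2$ wrong labels in $I$.

Given the retained losses, $I$ is a uniform $p$-subset of $[r]\setminus J$. By (11), each reference $\mathcal B_l$ is faithful but outside $\mathcal G$ with probability at most $Q^{-4}$. Apply Definition 5.1 to the complement of $\mathcal G$ for each instance and request, take a union bound over the references, and average:
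$$\mathbb P(\mathcal U\notin\mathcal G)\le e\,(0.01+Q^{-3})+0.01\le0.04.\tag{13}$$

### E.3 The Unlearned Path Avoids the Training Queries

Let $\mathcal L$ consist of $0$ and the vectors $2g^{-k}x'$, where $x'$ ranges over the $x$-parts of the training queries and $T/2\le k<T$. Then $|\mathcal L|\le Q^2$. Call the unlearned output *anticipated* if $\|\hat z-u\|_\infty\le\tau/(8n)$ for some $u\in\mathcal L$.

For $u\in\mathcal L$, let $S_u=\{l\in I\cup J:u_l<\tau/(2n)\}$. These sets are determined by the instance and the training run. Given both, $I$ is a uniform $p$-subset of $I\cup J$.

Suppose the output is in $\mathcal G$ and is anticipated through $u$. Every label of $J$ in $S_u$ is wrong, so $|S_u|\le\gamma r+p\le2\gamma r$. Every label of $I$ that is not wrong lies in $S_u$, so $|I\cap S_u|\ge p/2$. By (11), (13) and a union bound over $\mathcal L$,
$$\mathbb P(\text{anticipated})\le0.04+Q^{-2}\le0.05.\tag{14}$$

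Now suppose the output is not anticipated, and let $T/2\le k<T$. The point $\hat x_k=g^k\hat z/2$ is at $\ell_\infty$-distance more than $g^{T/2}/(16n)\ge5L$ from the origin and from every training query. For $k'\ne k$, it follows that $\|\hat x_k-\hat x_{k'}\|_\infty\ge\frac15\|\hat x_k\|_\infty>L$. So a cube that contains $\hat x_k$ contains no training query and no other $\hat x_{k'}$.

### E.4 Counting Unrevealed Signs

Let $E$ be the event that the output is not anticipated and $\mathcal U$ makes at most $nT/20$ queries. Condition on the labels, the request, the algorithms' randomness and all revealed signs. This determines $E$ and the output, and the unrevealed signs remain independent and uniform.

On $E$, consider the signs $\sigma_{j,t}(\hat x_k)$ with $j\in D'$, $T/2\le k<T$, and $\hat x_k$ deep in grid $t$. By Section E.3 they are distinct, and none was revealed in training. There are at least $(n/2)\,r\lfloor T/2\rfloor\ge nrT/5$ of them. The unlearner reveals at most $q\cdot nT/20=nrT/10$.

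So at least $nrT/10$ unrevealed signs enter $Y=w-\sum_k\Gamma(\hat x_k)$, each with a coefficient vector of norm $1/(8n\sqrt q)$. Conditioning on all other signs as well,
$$\mathbb E\|Y\|^2\ge\frac{nrT}{10}\cdot\frac1{128\,n^2r}=\frac T{1280\,n}.$$
Multiplying the constant term of $Y$ by an independent sign does not change the law of $\|Y\|$. The fourth-moment bound for Rademacher sums then gives $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, with conditional probability at least $3/16$,
$$\|Y\|\ge\frac12\sqrt{\frac T{1280\,n}}>2\alpha T,$$
where the last step uses $\alpha\le c/\sqrt{nT}$. This violates (12), so (13) gives $\mathbb P(E)\le0.04\cdot16/3<0.22$.

Together with (14), this shows that $\mathcal U$ makes more than $nT/20$ queries with probability at least $1/2$. Its expected number of queries is at least $nT/40$ over the random instance and request, and hence for some fixed instance and request. ∎
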